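\documentclass[notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
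\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathsf{d}}

\begin{document}

\title{Learning Infinite-Horizon Average-Reward MDPs of Bounded Span\\ One Bellman Backup at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies average-reward Markov decision processes (MDPs) under an assumption that concerns one value function at a time: for each fixed $V$, predicting $\mathbb{E}[V(s')\mid s,a]$ is a regression problem of low complexity. The problems for different $V$ need not share parameters, as they do in linear mixture MDPs, or features, as they do in linear MDPs. No covering number of the models or of the value functions is assumed. We prove that this suffices for learning from a single trajectory when the optimal bias has span at most $H$. If each regression problem has polynomial eluder dimension, the average regret falls below $\varepsilon$ after polynomially many steps. If each is linear in $m$ features, which may depend on $V$ arbitrarily, we obtain regret $\widetilde{\mathcal{O}}(m\sqrt{HT}+m^4H)$, which is nearly minimax optimal for large $T$. We also classify the models of the second kind: each is the sum of a linear mixture part and a linear MDP part, both of dimension at most $m$. Finally, we show that imposing the assumption only on the optimal bias functions leaves the problem exponentially hard. The results are statistical, and our algorithms are not computationally efficient.
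\end{abstract}

\section{Introduction}\label{sec:intro}

The basic operation of reinforcement learning (RL) with function approximation is the Bellman backup: given a function $V$ of the state, estimate $[\PP V](s,a)=\mathbb{E}[V(s')\mid s,a]$ from data. For a fixed $V$ this is a regression problem, and the standard structural assumptions make it an easy one.

These assumptions also tie the regression problems for different $V$ together. In a linear mixture MDP \citep{ayoub20}, $\PP V=\langle\phi_V,\theta\rangle$ with one parameter $\theta$ for all $V$. In a linear MDP \citep{jin20}, $\PP V=\langle\psi,w_V\rangle$ with one feature map $\psi$ for all $V$. The nonlinear theory has the same two branches. One bounds the complexity of the models jointly over all $V$ \citep{ayoub20}, and the other places all backups in a single small function class \citep{wang20}.

The tie is what the analyses use to control exploration. Each discovery changes the optimistic value function, and thereby the regression problem to be solved one step earlier. If that problem must be learned afresh after every change, the costs of successive steps multiply, and the resulting bound is exponential in the planning horizon.

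For the infinite-horizon average-reward setting, \citet{chae24} obtained regret $\widetilde{\mathcal{O}}(d\sqrt{HT}+H\sqrt{dT}+d^{7/4}HT^{1/4})$ in linear mixture MDPs of dimension $d$, where $H$ bounds the span of the optimal bias. They also gave a lower bound of $\Omega(d\sqrt{HT})$. They note that neither linear model contains the other, and they ask whether the optimal rate extends from one to the other. We ask whether either way of tying the backups together needs to be assumed.
\begin{center}
\emph{If every single Bellman backup is easy to learn, is the MDP easy to learn?}
\end{center}
We show that it is. \Cref{tab:results} and the list below summarize the results.

\begin{table}[h!]
\caption{Regret for Average-Reward MDPs with Span at Most $H$. The first two rows are attained by tractable algorithms, and the next two are not.}\label{tab:results}
\begin{center}\small
\begin{tabular}{l|l|l}
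\toprule
{\bf Setting} & {\bf Regret} & {\bf Reference}\\
\midrule
Linear mixture MDP & $\widetilde{\mathcal{O}}(d\sqrt{HT}+H\sqrt{dT}+d^{7/4}HT^{1/4})$ & \citet{chae24}\\
Linear MDP & $\widetilde{\mathcal{O}}(H\sqrt{d^3T})$ & \citet{hong25b}\\
\midrule
Each backup has eluder dim.\ $\le(D/\epsilon)^p$ & $2\varepsilon T$ for $T\ge (2DH/\varepsilon)^{O(p^3)}\log(2SA)$ & \Cref{thm:general}\\
Each backup has linear dim.\ $\le m$ & $\widetilde{\mathcal{O}}(m\sqrt{HT}+m^4H)$ & \Cref{thm:ub}\\
The same, for optimal biases only & $\Omega(T/m)$ for $T\le 2^{\lfloor m/2\rfloor}$ & \Cref{thm:lb}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{itemize}
\item For an arbitrary class of transition kernels, we reduce online RL to single backups (\Cref{thm:general}). If the possible backups of each bounded $V$ have polynomial eluder dimension, then the MDP can be learned in polynomially many steps, without resets. The joint eluder dimension and the metric entropy of the class may both be as large as the state space. To our knowledge this was not known even for episodic MDPs.
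\item We determine all classes in which every backup is an $m$-dimensional linear regression (\Cref{thm:structure}). They are sums of the two standard linear models.
\item For all such classes we prove a regret bound of $\widetilde{\mathcal{O}}(m\sqrt{HT}+m^4H)$ (\Cref{thm:ub}). For linear mixture MDPs this replaces the dimension $d$ by a rank $m\le d$, which can be $2$ while $d$ is arbitrarily large. The same theorem covers linear MDPs and linear Bellman complete MDPs.
\item We show that it is not enough for the backups of the optimal bias functions to be easy (\Cref{thm:lb}).
\end{itemize}

The reduction rests on one observation. Optimistic value functions can be made to decrease, so their decrements are nonnegative and have a bounded sum. The same sum with random signs is still a bounded function. A learner that is often uncertain about its changing value function is then often uncertain about this one function, and the assumption rules that out.

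\section{Related Work}

\paragraph{Reinforcement Learning with Function Approximation}
The eluder dimension is due to \citet{russo13}. \citet{ayoub20} apply it to the maps $(s,a,V)\mapsto[PV](s,a)$, and \citet{wang20} to a class containing the backups of all bounded functions. A polynomial bound on either quantity implies our \Cref{ass:eluder}. Other frameworks combine an exploration coefficient with the entropy of a hypothesis class \citep{jiang17,du21,jin21,foster21}. They cover many models that we do not, but our assumption does not supply their parameters. Reductions from RL to prediction were also studied in the KWIK model. They require a learner for the whole transition distribution \citep{li11} or a regression learner that tolerates biased labels \citep{li10}. When only the optimal value function is linear, exponential lower bounds hold \citep{weisz22}.

\paragraph{Infinite-Horizon Average-Reward Reinforcement Learning}
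Span-dependent regret bounds begin with \citet{bartlett09}. Optimal tabular rates are given by \citet{zhang19}, \citet{boone24} and \citet{zamir26}. For linear mixture MDPs, \citet{wu22} treat the communicating case and \citet{chae24} the bounded-span case. For linear MDPs, regret $\widetilde{\mathcal{O}}(H\sqrt{d^3T})$ was obtained by \citet{wei21}, and with tractable algorithms by \citet{hong25a} and \citet{hong25b}. \citet{he24} treat general function approximation under a completeness assumption, with a bound that involves the covering number of the hypothesis class.

\paragraph{Techniques Taken from Earlier Work}
The linear algebra behind \Cref{thm:structure} is a classical argument on matrix spaces of bounded rank \citep{flanders62,fortin04}. Only its application to MDPs is ours. Compressing a confidence set to keep value functions simple follows \citet{wang20}. Decreasing optimistic values, and the use of the optimal value function as a reference, appear in \citet{azar17} and \citet{he23}. Optimism over surviving hypotheses follows \citet{jiang17}, \citet{zanette20} and \citet{wei21}. Ending an episode when the rewards fall short is used by \citet{maillard13} and \citet{dong20}.

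\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Functions carry the supremum norm, and linear maps carry the induced norm. Any subset of a ball of radius $R$ in an $m$-dimensional normed space contains an $\epsilon$-net of size at most $(1+2R/\epsilon)^m$.

\paragraph{Infinite-Horizon Average-Reward MDP}
The state and action spaces $\cS,\cA$ are finite, of arbitrary sizes $S,A$, and $\cZ=\cS\times\cA$. The reward $r:\cZ\to[0,1]$ is known and the transition kernel $\PP$ is unknown. For a kernel $P$, let $PV(z)=\sum_{s'}P(s'\mid z)V(s')$. We assume the Bellman optimality condition: there are $J^*\in\R$ and $v^*:\cS\to\R$ with
\begin{equation}\label{eq:bellman}
J^*+v^*(s)=\max_{a\in\cA}\{r(s,a)+\PP v^*(s,a)\}\qquad\text{for all }s\in\cS.
\end{equation}
The learner knows a number $H\ge\max\{1,2\,\spn(v^*)\}$, where $\spn(v)=\max v-\min v$. It follows one trajectory from an arbitrary initial state. With $z_t=(s_t,a_t)$ and $r_t=r(z_t)$, its regret is $\regret(T)=\sum_{t=1}^T(J^*-r_t)$. Throughout, $T\ge2$ and $\delta\in(0,1/2]$.

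\paragraph{Discounted-Reward MDP}
For a kernel $P$ and $\gamma\in(0,1)$, the optimal discounted value $V_P$ is the unique solution of $V_P(s)=\max_a\{r(s,a)+\gamma PV_P(s,a)\}$. Changing the reward by at most $\epsilon$ changes this solution by at most $\epsilon/(1-\gamma)$. Under \eqref{eq:bellman}, \citet[Lemma 2]{wei20} show that
\begin{equation}\label{eq:discount}
\spn(V_\PP)\le2\,\spn(v^*),\qquad \max_{s}|J^*-(1-\gamma)V_\PP(s)|\le(1-\gamma)\,\spn(v^*).
\end{equation}

\paragraph{Complexity of a Single Backup}
The learner knows a set $\cM$ of kernels that contains $\PP$. The other members of $\cM$ need not satisfy \eqref{eq:bellman}. The possible backups of $V$ form the class $\cM V=\{PV:P\in\cM\}$ of functions on $\cZ$.

For a class $\cG$ of functions on $\cZ$, a point $z$ is \emph{$\epsilon$-dependent} on $x_1,\dots,x_j$ if all $g,g'\in\cG$ with $\sum_i(g(x_i)-g'(x_i))^2\le\epsilon^2$ satisfy $|g(z)-g'(z)|\le\epsilon$. A sequence is \emph{$\epsilon$-independent} if none of its points is $\epsilon$-dependent on its predecessors. The eluder dimension $\dim_E(\cG,\epsilon)$ is the largest length of such a sequence. (\citet{russo13} also maximize over scales above $\epsilon$, which can only increase it.)

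\begin{assumption}[Backup eluder dimension]\label{ass:eluder}
There are known $D,p\ge1$ such that $\dim_E(\cM V,\epsilon)\le\dd(\epsilon):=(D/\epsilon)^p$ for every $V:\cS\to[-1,1]$ and $\epsilon\in(0,1]$.
\end{assumption}

This does not bound the joint complexity of the backups. For example, let $\cS=\{\pm1\}^q$ and assign distinct nonconstant Fourier characters $\chi_z$ to $S-1$ pairs $z$. At these pairs let $P(s'\mid z)=(1+\theta_z\chi_z(s'))/S$ with unknown $\theta_z\in[-1,1]$, and let all other transitions be known. By Parseval's identity, for each $V$ there are at most $4/\epsilon^2$ pairs at which two backups can differ by more than $\epsilon$. So \Cref{ass:eluder} holds with $D=p=2$. Yet the class has $S-1$ free parameters, and the points $(z,\chi_z)$ show that the maps $(z,V)\mapsto PV(z)$ have eluder dimension at least $S-1$ at scale $1/2$.

For the linear case, let $\cD$ be the linear span of $\{P-P':P,P'\in\cM\}$ and let $\cD V=\{\Delta V:\Delta\in\cD\}$.

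\begin{assumption}[Backup rank]\label{ass:rank}
There is a known integer $m\ge1$ such that $\dim\cD V\le m$ for every $V\in\cV$. Here $\cV\subseteq\R^\cS$ is a linear space containing the constants and the functions $V_P$ for all $P\in\cM$ and $\gamma\in(0,1)$.
\end{assumption}

The main case is $\cV=\R^\cS$. Suppose that for each $V$ the learner has features $\phi_V:\cZ\to\R^m$, depending on $V$ in any way, such that $\PP V$ is linear in $\phi_V$. Then \Cref{ass:rank} holds for the class of all kernels with this property. Linear mixture MDPs and linear MDPs are special cases with $m\le d$. Linear Bellman complete MDPs \citep{zanette20} also satisfy the assumption with $m\le d$. There $r$ and the backups of the functions $\max_a\langle\psi(\cdot,a),w\rangle$ are linear in $\psi$, and we take $\cV$ to be the span of these functions and the constants.

The rank can be much smaller than either dimension. Consider
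\[
P(s'\mid z)=\tfrac12\big(\theta P_1(s'\mid z)+(1-\theta)P_2(s'\mid z)\big)+\tfrac12\nu(s'),
\]
where $P_1,P_2$ are known, and $\theta\in[0,1]$ and the distribution $\nu$ are unknown. Here $m\le2$, since $\cD V$ lies in the span of $(P_1-P_2)V$ and the constants. As a linear mixture the class needs dimension at least $S-1$. If $P_1$ keeps the state fixed, then as a linear MDP it needs dimension $S$. The next theorem shows that every class of low rank has this two-part form.

\begin{theorem}\label{thm:structure}
Under \Cref{ass:rank}, regard $\cD$ as a space of linear maps $\cV\to\R^\cZ$. There are a subspace $\cK\subseteq\cD$ of codimension at most $m$ and a subspace $\cL\subseteq\R^\cZ$ of dimension at most $m$ such that
\[
NV\in\cL\qquad\text{for all }N\in\cK\text{ and }V\in\cV.
\]
In particular, if $\cV=\R^\cS$ and $P_0\in\cM$, then there are feature maps $\phi,\psi$ with values in $\R^m$ such that every $P\in\cM$ has the form
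\begin{equation}\label{eq:hybrid}
P(s'\mid z)=P_0(s'\mid z)+\langle\phi(z,s'),\theta_P\rangle+\langle\psi(z),\mu_P(s')\rangle .
\end{equation}
Conversely, every class of the form \eqref{eq:hybrid} has backup rank at most $2m$.
\end{theorem}

\section{The Proposed Algorithms}

We give one algorithm for each assumption. The symbols $K,\ell,\kappa,\cC$ are defined separately for the two. If a confidence set becomes empty, the algorithm acts arbitrarily from then on. Proofs omitted from the main text are in the appendix.

\subsection{Monotone Sketched Value Iteration}

\Cref{alg:msvi}, \texttt{MSVI}, works under \Cref{ass:eluder}. Given $\varepsilon\in(0,1]$, set
\[
n=\lceil4H/\varepsilon\rceil,\qquad \epsilon_0=\frac{\varepsilon}{4n},\qquad \eta=\frac{\epsilon_0}{4\sqrt{\dd(\epsilon_0)}} .
\]
Let $L$ be the least positive integer such that, with $\epsilon_1=\eta/(2L+2)$,
\begin{equation}\label{eq:K}
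K:=2^L\ge6n(L+1)\,\dd(\epsilon_1)/\epsilon_0 ,
\end{equation}
and put $\alpha=\epsilon_1/(2\sqrt K)$. The algorithm runs $K$ episodes of length $\ell$, where $\ell$ is the largest multiple of $n$ with $K\ell\le T$. Each episode consists of rounds of $n$ steps. The remaining steps, fewer than $Kn$, are played arbitrarily.

\begin{algorithm}[t]
\caption{Monotone Sketched Value Iteration (\texttt{MSVI})}\label{alg:msvi}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\cM$, parameters $D,p,H,T,\varepsilon,\delta$
\STATE \textbf{Initialize:} $V_{0,h}\leftarrow1$ for $h\in[n]$
\FOR{episodes $k=1,\dots,K$}
\STATE Form $\cC_k$ by \eqref{eq:test1}, choose any $\widehat P\in\cC_k$, and set $V_{k,n+1}\leftarrow0$
\FOR{$h=n,\dots,1$}
\STATE $V\leftarrow V_{k,h+1}$ and $\cZ_{k,h}\leftarrow\{z:|PV(z)-P'V(z)|\le\eta\text{ for all }P,P'\in\cC_k\}$
\STATE Choose an $\epsilon_0$-independent sequence $(x_i)$ for $\cM V$ in $\cZ_{k,h}$ that cannot be extended within $\cZ_{k,h}$
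\STATE $\sigma_{k,h}\leftarrow((x_i,y_i))_i$, where $y_i$ is $\widehat PV(x_i)$ rounded down to a multiple of $\eta$
\STATE Compute $G_{k,h}$ and $V_{k,h}$ by \eqref{eq:recursion}
\ENDFOR
\STATE Play $\ell/n$ rounds, taking $a_t\in\argmax_a\{r(s_t,a)/n+G_{k,h}(s_t,a)\}$ at step $h$ of each round
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Sketched Value Iteration}
A \emph{sketch} $\sigma$ is a list of at most $\dd(\epsilon_0)$ pairs $(x_i,y_i)\in\cZ\times([0,1]\cap\eta\mathbb{Z})$. For $V:\cS\to[0,1]$, define
\[
G[V,\sigma](z)=\sup\{PV(z):P\in\cM,\ |PV(x_i)-y_i|\le2\eta\text{ for all }i\},
\]
with $\sup\emptyset=0$. Starting from $V_{0,h}=1$ and $V_{k,n+1}=0$, any array $(\sigma_{k,h})_{k\in[K],h\in[n]}$ of sketches determines
\begin{equation}\label{eq:recursion}
G_{k,h}=G[V_{k,h+1},\sigma_{k,h}],\qquad V_{k,h}(s)=\min\Big\{V_{k-1,h}(s),\ \max_a\{r(s,a)/n+G_{k,h}(s,a)\}\Big\}.
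\end{equation}
These functions take values in $[0,1]$, and $V_{k,h}$ is nonincreasing in $k$.

\paragraph{Signed Test Functions}
For an array of sketches, a step $h\in[n]$ and a level $l\in\{0,\dots,L\}$, consider the dyadic decrements and their signed sums
\begin{equation}\label{eq:signed}
U^{h,l}_j=V_{(j-1)2^l,h}-V_{j2^l,h}\ge0,\qquad W=\sum_{j=1}^{K/2^l}\xi_jU^{h,l}_j,\quad \xi_j\in\{\pm1\}.
\end{equation}
Since $\sum_jU_j^{h,l}\le1$, every such $W$ takes values in $[-1,1]$. Let $\cF$ be the set of these functions over \emph{all} arrays, steps, levels and signs. It does not depend on the data, and
\begin{equation}\label{eq:sizeF}
\log|\cF|\le Kn\,\dd(\epsilon_0)\log(1+2SA/\eta)+K+\log(n(L+1)).
\end{equation}
In particular, $\cF$ contains functions built from value functions that the algorithm will compute only in later episodes.

\paragraph{Confidence Sets}
For each $W\in\cF$, fix a smallest $\alpha$-net of $\cM W$, and let $\cG_W$ consist of the functions $(f-f')/2$ with $f,f'$ in this net. Put $\kappa=\log(2\sum_{W\in\cF}|\cG_W|/\delta)$. The set $\cC_k$ consists of all $P\in\cM$ such that
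\begin{equation}\label{eq:test1}
\sum_{t\le(k-1)\ell}g(z_t)\big(PW(z_t)-W(s_{t+1})\big)\le\frac12\sum_{t\le(k-1)\ell}g(z_t)^2+\kappa\qquad\text{for all }W\in\cF,\ g\in\cG_W.
\end{equation}

\begin{lemma}\label{lem:conf1}
Suppose that $\ell\ge8\kappa/\epsilon_1^2$. With probability at least $1-\delta/2$, for every $k\in[K]$ we have $\PP\in\cC_k$ and
\[
\sum_{t\le(k-1)\ell}\big((P-\PP)W(z_t)\big)^2\le2\ell\epsilon_1^2\qquad\text{for all }P\in\cC_k,\ W\in\cF.
\]
\end{lemma}

\begin{lemma}\label{lem:sketch}
If $\PP\in\cC_k$, then $G_{k,h}\ge\PP V_{k,h+1}$ on $\cZ$, and $G_{k,h}\le\PP V_{k,h+1}+\epsilon_0$ on $\cZ_{k,h}$.
\end{lemma}

\subsection{Optimistic Elimination with Budgets}

\Cref{alg:oeb}, \texttt{OEB}, works under \Cref{ass:rank}. For sufficiently large absolute constants $C_0,C_1\ge1$, set
\[
M=\lceil m\log_2(1+T^3)\rceil,\quad K=4M+2,\quad \ell=\lceil T/M\rceil,\quad \kappa=C_0K\log(T/\delta),\quad B=C_1\big(\sqrt{\kappa H\ell}+\kappa^3H\big).
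\]
Note that $\kappa\ge K$ and $B\ge\sqrt{HT}$. Constants hidden in $\lesssim$ never depend on $C_1$.

\begin{algorithm}[t]
\caption{Optimistic Elimination with Budgets (\texttt{OEB})}\label{alg:oeb}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\cM$, parameters $m,H,T,\delta$
\STATE \textbf{Initialize:} $t\leftarrow1$
\FOR{episodes $k=1,2,\dots$, while $t\le T$}
\STATE Set $t_k\leftarrow t$, choose $P_k\in\argmax_{P\in\cC_{t_k}}J_P$, and set $(J_k,v_k)\leftarrow(J_{P_k},v_{P_k})$
\REPEAT
\STATE Take $a_t\in\argmax_a\{r(s_t,a)+P_kv_k(s_t,a)\}$, observe $s_{t+1}$, and set $t\leftarrow t+1$
\UNTIL{$\sum_{i=t_k}^{t-1}(J_k-r_i)\ge B$, or $t-t_k=\ell$, or $t>T$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Candidate Bias Functions}
Let $\gamma=1-1/T$, and remove from $\cM$ every $P$ with $\spn(V_P)>H$. By \eqref{eq:discount}, $\PP$ remains. The remaining class may have very large entropy, but \Cref{thm:structure} implies that its value functions do not.

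\begin{lemma}\label{lem:net}
There is a set $\cN\subseteq\cV$ of functions $\cS\to[0,H]$ with $\log|\cN|\lesssim m\log T$ such that the following holds. Each $P\in\cM$ can be assigned $v_P\in\cN$ and $J_P\in[0,1]\cap T^{-1}\mathbb{Z}$ with
\begin{equation}\label{eq:approx}
\Big|J_P+v_P(s)-\max_a\{r(s,a)+Pv_P(s,a)\}\Big|\le\zeta:=4H/T\qquad\text{for all }s\in\cS,
\end{equation}
and $J^*\le J_\PP+2H/T$.
\end{lemma}

\paragraph{Variation-Aware Tests}
Let $\cU=\cN\cup(\cN-\cN)$, a set of functions in $\cV$ with values in $[-H,H]$. With each $V\in\cU$ we associate three kinds of weight sequences $(w_t)_{t\in[T]}$:
\begin{itemize}
\item[(a)] $w_t=\sgn g(z_t)$, for $g$ in a smallest $(H/T)$-net of $\{g\in\cD V:\|g\|\le2H\}$;
\item[(b)] deterministic sequences in $[-1,1]\cap T^{-1}\mathbb{Z}$ that change value at most $K$ times;
\item[(c)] $w_t=\mathbf{1}\{t\ge t'\}\,(H-V(s_t))/(2H)$, for $t'\in[T]$.
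\end{itemize}
The set $\cC_\tau$ consists of all $P\in\cM$ such that, for all $\tau'\le\tau$, all $V\in\cU$ and all associated weights,
\begin{equation}\label{eq:test2}
\Big|\sum_{t<\tau'}w_t\big(PV(z_t)-V(s_{t+1})\big)\Big|\le3\sqrt{\kappa\sum_{t<\tau'}w_t^2\big(V(s_{t+1})-V(s_t)\big)^2}+4\kappa H .
\end{equation}
These sets decrease with $\tau$, so $J_1\ge J_2\ge\cdots$. For a time interval $I$, define the observed variation and the corresponding noise level by
\[
Q_I(V)=\sum_{t\in I}\big(V(s_{t+1})-V(s_t)\big)^2,\qquad \omega_\tau(V)=6\sqrt{\kappa\,Q_{[1,\tau)}(V)}+10\kappa H .
\]

\begin{lemma}\label{lem:conf2}
With probability at least $1-\delta$, we have $\PP\in\cC_{T+1}$. On this event,
\[
\sum_{t<\tau}|(P-\PP)V(z_t)|\le\omega_\tau(V)\qquad\text{for all }\tau\le T+1,\ P\in\cC_\tau,\ V\in\cU.
\]
\end{lemma}

\section{Regret Analysis}\label{sec:analysis}

\subsection{Regret Analysis of \texttt{MSVI}}

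\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that the following holds under \Cref{ass:eluder}. If $\varepsilon\in(0,1]$ and
\[
T\ge(2DH/\varepsilon)^{Cp^3}\log(2SA/\delta),
\]
then \texttt{MSVI} guarantees $\regret(T)\le2\varepsilon T$ with probability at least $1-\delta$.
\end{theorem}

\Cref{app:size} shows that the condition on $T$ implies $\ell\ge8\kappa/\epsilon_1^2$ and $Kn\le\varepsilon T$. We work on the event of \Cref{lem:conf1}. For a time $t\le K\ell$, let $k(t)$ be its episode and $h(t)$ its position in its round. Define the uncertainty about $V$ at time $t$ by
\[
\rho_t(V)=\sup_{P\in\cC_{k(t)}}|(P-\PP)V(z_t)| .
\]
This is a seminorm in $V$ that vanishes on constants. For a single function, the counting argument of \citet{russo13} applies.

\begin{lemma}\label{lem:fixed}
For each $W\in\cF$, there are at most $3\ell\,\dd(\epsilon_1)$ times $t$ with $\rho_t(W)>\epsilon_1$.
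\end{lemma}

The main step transfers this bound to the changing value functions of the algorithm.

\begin{lemma}\label{lem:monotone}
There are at most $\epsilon_0K\ell$ times $t\le K\ell$ with $z_t\notin\cZ_{k(t),h(t)}$.
\end{lemma}
\begin{proof}
Take such a time $t$, and write $k=k(t)$ and $h=h(t)+1$. Then $\rho_t(V_{k,h})>\eta/2=(L+1)\epsilon_1$. In particular $h\le n$, because $V_{k,n+1}=0$. The binary expansion of $k$ writes $1-V_{k,h}$ as a sum of at most $L+1$ decrements from \eqref{eq:signed}. Hence $\rho_t(U^{h,l}_j)>\epsilon_1$ for some $l$ and some $j=j(t)$. Assign $t$ to the pair $(h,l)$.

Fix a pair $(h,l)$, and let $\mathcal{B}$ be the set of times assigned to it. For a sign vector $\xi$, let $W_\xi=\sum_j\xi_jU_j^{h,l}\in\cF$, formed from the sketches of the whole run. If $t\in\mathcal{B}$ and $\xi'$ differs from $\xi$ only in coordinate $j(t)$, then
\[
\rho_t(W_\xi)+\rho_t(W_{\xi'})\ge\rho_t\big(2U^{h,l}_{j(t)}\big)>2\epsilon_1 .
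\]
So for each $t\in\mathcal{B}$, at least half of all sign vectors satisfy $\rho_t(W_\xi)>\epsilon_1$. By averaging, a single sign vector satisfies this for at least half of the times in $\mathcal{B}$. \Cref{lem:fixed} gives $|\mathcal{B}|\le6\ell\,\dd(\epsilon_1)$. There are at most $n(L+1)$ pairs, so \eqref{eq:K} completes the proof.
\end{proof}

\begin{proof}[Proof of \Cref{thm:general}]
Let $V_h^*$ be the optimal value from step $h$ in the $n$-step problem with kernel $\PP$ and reward $r/n$. By \Cref{lem:sketch}, induction on $k$ and backward induction on $h$, we have $V_{k,h}\ge V_h^*$. Following a maximizer in \eqref{eq:bellman} for $n$ steps shows that $nV_1^*\ge nJ^*-H$. The choice of actions gives $V_{k,h}(s_t)\le r_t/n+G_{k,h}(z_t)$, where $k=k(t)$ and $h=h(t)$. Summing over the steps of each round and then over the rounds,
\[
\regret(K\ell)\le\frac{HK\ell}{n}+n\underbrace{\sum_{t\le K\ell}\big(G_{k,h}-\PP V_{k,h+1}\big)(z_t)}_{I_1}+n\underbrace{\sum_{t\le K\ell}\big(\PP V_{k,h+1}(z_t)-V_{k,h+1}(s_{t+1})\big)}_{I_2}.
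\]
Each term of $I_1$ is at most $1$, and it is at most $\epsilon_0$ when $z_t\in\cZ_{k,h}$. Thus $I_1\le2\epsilon_0K\ell$ by \Cref{lem:monotone}. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$,
\[
I_2\le\sqrt{2K\ell\log(2/\delta)}\le\sqrt{2K\ell\kappa}\le\epsilon_0K\ell .
\]
Since $H/n\le\varepsilon/4$ and $n\epsilon_0=\varepsilon/4$, we obtain $\regret(K\ell)\le\varepsilon K\ell$. The remaining steps add at most $Kn\le\varepsilon T$.
\end{proof}

The proof does not use how the first state of a round is chosen. It therefore applies equally to episodic MDPs with adversarial initial states.

\subsection{Regret Analysis of \texttt{OEB}}

\begin{theorem}\label{thm:ub}
Under \Cref{ass:rank}, \texttt{OEB} guarantees with probability at least $1-\delta$ that
\[
\regret(T)\lesssim m\sqrt{HT}\,\log^{3/2}(T/\delta)+m^4H\log^7(T/\delta).
\]
\end{theorem}

The bound does not involve $S$, $A$, the dimension of $\cD$, or any norm of a feature or parameter.

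We work on the event of \Cref{lem:conf2}. Write $v^\circ=v_\PP$ and $\Delta_k=P_k-\PP$, and let $E_k=[t_k,t_{k+1})$ be the set of times in episode $k$. By optimism, $J_k\ge J_\PP\ge J^*-2H/T$. The \emph{deficit} $\sum_{t\in E_k}(J_k-r_t)$ of each episode is at most $B+1$. So it suffices to prove that there are fewer than $K$ episodes, since then
\begin{equation}\label{eq:final}
\regret(T)\le2H+K(B+1).
\end{equation}
From now on we consider only episodes with index $k\le K$. We start with a bound on the variation.

\begin{lemma}\label{lem:variation}
For all $V\in\cU$ and all intervals $I\subseteq[T]$,
\[
Q_I(V)\lesssim H\sum_{t\in I}\big(\PP V(z_t)-V(s_t)\big)_++\kappa H^2 .
\]
In particular, $Q_I(v^\circ)\lesssim H|I|+\kappa H^2$.
\end{lemma}

The next lemma uses both parts of \Cref{thm:structure}. It says that in most episodes the chosen model remains roughly accurate, on all test functions at once, until the episode ends.

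\begin{lemma}\label{lem:coarse}
For all but at most $2M$ indices $k$,
\begin{equation}\label{eq:coarse}
\sum_{t<t_{k+1}}|\Delta_kV(z_t)|\lesssim\kappa\sqrt{Q_{[1,t_{k+1})}(V)}+\kappa^{3/2}H\qquad\text{for all }V\in\cU .
\end{equation}
\end{lemma}

Applied to $v_k$ directly, this estimate loses a factor of about $m$. We apply it instead to $u_k=v_k-v^\circ\in\cU$, whose variation is much smaller.

\begin{lemma}\label{lem:close}
If \eqref{eq:coarse} holds for $k$, then $Q_{[1,t_{k+1})}(u_k)\lesssim\kappa HB$.
\end{lemma}

For the single function $v^\circ$ there is a sharp estimate.

\begin{lemma}\label{lem:sharp}
For all but at most $M$ indices $k$, we have $\sum_{t\in E_k}\Delta_kv^\circ(z_t)\lesssim\sqrt{\kappa H\ell}+\kappa H$.
\end{lemma}

Fix an index $k$ that is not an exception in \Cref{lem:coarse} or \Cref{lem:sharp}. By \eqref{eq:approx} and the choice of actions, $J_k-r_t\le P_kv_k(z_t)-v_k(s_t)+\zeta$ for $t\in E_k$. Hence
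\[
\sum_{t\in E_k}(J_k-r_t)\le5H+\underbrace{\sum_{t\in E_k}\Delta_kv^\circ(z_t)}_{I_3}+\underbrace{\sum_{t\in E_k}\Delta_ku_k(z_t)}_{I_4}+\underbrace{\sum_{t\in E_k}\big(\PP v_k(z_t)-v_k(s_{t+1})\big)}_{I_5}.
\]

\paragraph{Regret Term $I_3$}
\Cref{lem:sharp} gives $I_3\lesssim B/C_1$.

\paragraph{Regret Term $I_4$}
By \eqref{eq:coarse} and \Cref{lem:close}, $I_4\lesssim\sqrt{\kappa^3HB}+\kappa^{3/2}H\lesssim B/\sqrt{C_1}$.

\paragraph{Regret Term $I_5$}
Apply \eqref{eq:test2} to $\PP$ and $v_k$ with the weights $\mathbf{1}\{t\in E_k\}$. Since $\sqrt{Q_{E_k}(\cdot)}$ is a seminorm, \Cref{lem:variation,lem:close} give
\[
I_5\le3\sqrt{\kappa Q_{E_k}(v^\circ)}+3\sqrt{\kappa Q_{E_k}(u_k)}+4\kappa H\lesssim\sqrt{\kappa H\ell}+\kappa H+\sqrt{\kappa^2HB}\lesssim B/\sqrt{C_1}.
\]

For $C_1$ large enough, the deficit of episode $k$ is therefore less than $B$. So among the episodes with index at most $K$, at most $3M$ exhaust their budget. At most $M$ reach length $\ell$, and at most one is cut off at time $T$. This accounts for at most $4M+1<K$ episodes, so there is no $K$th episode and \eqref{eq:final} holds. Finally, $K\lesssim m\log T$, $\kappa\lesssim m\log^2(T/\delta)$ and $\kappa\ell\lesssim T\log(T/\delta)+\kappa$. Substituting these into \eqref{eq:final} proves \Cref{thm:ub}.

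\section{Regret Lower Bound}\label{sec:lb}

The leading term of \Cref{thm:ub} is optimal up to logarithmic factors. Indeed, \citet[Theorem 5.5]{wu22} and \citet[Theorem 2]{chae24} give a two-state linear mixture class with $m$ free parameters and span $\Theta(H)$. On this class, every algorithm has worst-case expected regret $\Omega(m\sqrt{HT})$ once $T$ exceeds a constant multiple of $m^2H$. Its backup rank is at most $m$. So \texttt{OEB} is nearly minimax optimal for $T\ge m^6H$.

Both of our assumptions cover functions that are not the optimal value of any model, and both proofs use such functions. One might hope that only the optimal bias functions matter. A tree construction of a familiar kind shows that this is false.

\begin{theorem}\label{thm:lb}
For every integer $q\ge1$ there is a class $\cM$ with $\log(SA)\lesssim q$ that has the following properties.
\begin{itemize}
\item[(i)] Each $P\in\cM$ satisfies \eqref{eq:bellman} with a bias $v$ such that $\spn(v)\le2$, $\dim\cD v\le2q$, and $\dim_E(\cM v,\epsilon)\le2q$ for all $\epsilon>0$.
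\item[(ii)] For every algorithm and every $T\le2^q$, there is $P\in\cM$ under which $\regret(T)=T/(q+2)$ with probability at least $1/2$.
\end{itemize}
\end{theorem}
\begin{proof}
The states are an initial state $o$, the nodes of a complete binary tree with leaves at level $0$ and root at level $q$, and states $f_1,\dots,f_q$, where $f_j$ has level $j$. At $o$, the action selects a leaf and moves there. Actions have no effect elsewhere. The state $f_j$ moves to $f_{j+1}$ for $j<q$, and both $f_q$ and the root move to $o$. The reward is $1$ at the root and $0$ elsewhere.

There is one model $P_x$ for each leaf $x$. In $P_x$, a tree node at level $j<q$ moves to its parent if it lies on the path from $x$ to the root, and to $f_{j+1}$ otherwise.

Put $J=1/(q+2)$ and $v_x(o)=0$. For a state $s$ at level $j$, put
\[
v_x(s)=\mathbf{1}\{s\text{ lies on the path of }x\}-(q+1-j)J .
\]
Direct substitution shows that $(J,v_x)$ solves \eqref{eq:bellman} for $P_x$, and $\spn(v_x)\le2$. For any $P,P'\in\cM$, the value $(P-P')v_x(s,a)$ does not depend on $a$. It vanishes unless the parent of $s$ lies on the path of $x$. There are $2q$ such states, which proves (i).

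Choosing a leaf other than $x$ always produces the same states $f_1,\dots,f_q,o$ and no reward. In $T\le2^q$ steps the learner tries at most $\lceil T/(q+2)\rceil\le2^{q-1}$ leaves. For a uniformly random $x$, it therefore earns nothing with probability at least $1/2$. This proves (ii).
\end{proof}

\section{Conclusion}

We have shown that an average-reward MDP of bounded span can be learned whenever each of its Bellman backups, taken separately, has polynomial eluder dimension. When each backup is linear, the model is a sum of the two standard linear models, and the minimax regret for large $T$ is governed by the dimension of one backup.

Three questions remain open. Both algorithms enumerate exponentially many tests, and we do not know whether the rate of \Cref{thm:ub} can be attained in polynomial time for every class of the form \eqref{eq:hybrid}. We have not determined the optimal lower-order term in that theorem. Finally, we made no attempt to optimize the exponent in \Cref{thm:general}, and we do not know whether nonlinear classes whose backup eluder dimension is logarithmic in $1/\epsilon$ admit regret of order $\sqrt T$.

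\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al., 2011]{abbasi11}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. In {\em NeurIPS}.

\bibitem[Ayoub et~al., 2020]{ayoub20}
Ayoub, A., Jia, Z., Szepesv\'ari, C., Wang, M., and Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. In {\em ICML}.

\bibitem[Azar et~al., 2017]{azar17}
Azar, M.~G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. In {\em ICML}.

\bibitem[Bartlett and Tewari, 2009]{bartlett09}
Bartlett, P.~L. and Tewari, A. (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In {\em UAI}.

\bibitem[Boone and Zhang, 2024]{boone24}
Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. In {\em NeurIPS}.

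\bibitem[Cesa-Bianchi et~al., 2007]{cesa07}
Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. {\em Machine Learning}, 66.

\bibitem[Chae et~al., 2024]{chae24}
Chae, W., Hong, K., Zhang, Y., Tewari, A., and Lee, D. (2024). Learning infinite-horizon average-reward linear mixture MDPs of bounded span. arXiv:2410.14992.

\bibitem[Dong et~al., 2020]{dong20}
Dong, K., Peng, J., Wang, Y., and Zhou, Y. (2020). Root-$n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. In {\em COLT}.

\bibitem[Du et~al., 2021]{du21}
Du, S., Kakade, S., Lee, J., Lovett, S., Mahajan, G., Sun, W., and Wang, R. (2021). Bilinear classes: A structural framework for provable generalization in RL. In {\em ICML}.

\bibitem[Flanders, 1962]{flanders62}
Flanders, H. (1962). On spaces of linear transformations with bounded rank. {\em Journal of the London Mathematical Society}, 37.

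\bibitem[Fortin and Reutenauer, 2004]{fortin04}
Fortin, M. and Reutenauer, C. (2004). Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. {\em S\'eminaire Lotharingien de Combinatoire}, 52.

\bibitem[Foster et~al., 2021]{foster21}
Foster, D.~J., Kakade, S.~M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

\bibitem[He et~al., 2023]{he23}
He, J., Zhao, H., Zhou, D., and Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. In {\em ICML}.

\bibitem[He et~al., 2024]{he24}
He, J., Zhong, H., and Yang, Z. (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. In {\em ICLR}.

\bibitem[Hong et~al., 2025]{hong25a}
Hong, K., Chae, W., Zhang, Y., Lee, D., and Tewari, A. (2025). Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. arXiv:2405.15050.

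\bibitem[Hong and Tewari, 2025]{hong25b}
Hong, K. and Tewari, A. (2025). A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997.

\bibitem[Jiang et~al., 2017]{jiang17}
Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R.~E. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. In {\em ICML}.

\bibitem[Jin et~al., 2021]{jin21}
Jin, C., Liu, Q., and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. In {\em NeurIPS}.

\bibitem[Jin et~al., 2020]{jin20}
Jin, C., Yang, Z., Wang, Z., and Jordan, M.~I. (2020). Provably efficient reinforcement learning with linear function approximation. In {\em COLT}.

\bibitem[Li and Littman, 2010]{li10}
Li, L. and Littman, M.~L. (2010). Reducing reinforcement learning to KWIK online regression. {\em Annals of Mathematics and Artificial Intelligence}, 58.

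\bibitem[Li et~al., 2011]{li11}
Li, L., Littman, M.~L., Walsh, T.~J., and Strehl, A.~L. (2011). Knows what it knows: A framework for self-aware learning. {\em Machine Learning}, 82.

\bibitem[Maillard et~al., 2013]{maillard13}
Maillard, O.-A., Nguyen, P., Ortner, R., and Ryabko, D. (2013). Optimal regret bounds for selecting the state representation in reinforcement learning. In {\em ICML}.

\bibitem[Russo and Van~Roy, 2013]{russo13}
Russo, D. and Van~Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In {\em NeurIPS}.

\bibitem[Wang et~al., 2020]{wang20}
Wang, R., Salakhutdinov, R., and Yang, L.~F. (2020). Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. In {\em NeurIPS}.

\bibitem[Wei et~al., 2021]{wei21}
Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., and Jain, R. (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. In {\em AISTATS}.

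\bibitem[Wei et~al., 2020]{wei20}
Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., and Jain, R. (2020). Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In {\em ICML}.

\bibitem[Weisz et~al., 2022]{weisz22}
Weisz, G., Szepesv\'ari, C., and Gy\"orgy, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In {\em ALT}.

\bibitem[Wu et~al., 2022]{wu22}
Wu, Y., Zhou, D., and Gu, Q. (2022). Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. In {\em AISTATS}.

\bibitem[Zamir et~al., 2026]{zamir26}
Zamir, G., Zurek, M., and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

\bibitem[Zanette et~al., 2020]{zanette20}
Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. (2020). Learning near optimal policies with low inherent Bellman error. In {\em ICML}.

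\bibitem[Zhang and Ji, 2019]{zhang19}
Zhang, Z. and Ji, X. (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. In {\em NeurIPS}.

\end{thebibliography}

\newpage
\appendix

\section{Classes of Bounded Backup Rank}

\subsection{Proof of \Cref{thm:structure}: Decomposition of the Model Class}

Choose $V_0\in\cV$ maximizing $m_0=\dim\cD V_0\le m$. Put $\cL=\cD V_0$ and $\cK=\{N\in\cD:NV_0=0\}$, so that $\cK$ has codimension $m_0$. Choose $\Gamma_1,\dots,\Gamma_{m_0}\in\cD$ such that the vectors $\Gamma_iV_0$ form a basis of $\cL$.

Let $N\in\cK$ and $V\in\cV$. For every real $x\ne0$, the $m_0+1$ vectors
\[
\Gamma_1(V_0+xV),\ \dots,\ \Gamma_{m_0}(V_0+xV),\qquad NV=x^{-1}N(V_0+xV)
\]
lie in $\cD(V_0+xV)$, so they are linearly dependent. Linear dependence is a closed condition. Letting $x\to0$ shows that $\Gamma_1V_0,\dots,\Gamma_{m_0}V_0,NV$ are dependent, and hence $NV\in\cL$.

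Now let $\cV=\R^\cS$, and write $P-P_0=\sum_i\theta_{P,i}\Gamma_i+N_P$ with $N_P\in\cK$. Let $\phi_i(z,s')=\Gamma_i(s'\mid z)$, and let the coordinates of $\psi$ form a basis of $\cL$. Pad both with zeros if $m_0<m$. Applying $N_P$ to the indicator of $s'$ gives $N_P(s'\mid\cdot)\in\cL$, which is \eqref{eq:hybrid}. Conversely, under \eqref{eq:hybrid}, $\cD V$ lies in the span of the $2m$ functions $\sum_{s'}\phi_i(\cdot,s')V(s')$ and $\psi_i$. \qed

\subsection{Proof of \Cref{lem:net}: Covering the Value Functions}

Let $\bar V_P=V_P-\min V_P$, which lies in $\cV$ and takes values in $[0,H]$. Put $\epsilon=1/(6T^2)$. The space $\cD/\cK$, with the quotient norm, has dimension at most $m$, and any two models are within distance $2$. So $\cM$ splits into at most $(1+4/\epsilon)^m$ cells, each with a center $R\in\cM$, such that every $P$ in the cell satisfies
\[
\|P-R-N_P\|\le\epsilon\qquad\text{for some }N_P\in\cK .
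\]
The function $g_P=N_P\bar V_P$ lies in $\cL$ and has norm at most $2H$. It is within $\epsilon H$ of $(P-R)\bar V_P=(P-R)V_P$. Split each cell into at most $(1+8/\epsilon)^m$ parts, on each of which $g_P$ has diameter at most $\epsilon H$. If $P$ and $P'$ lie in the same part, then
\[
\|(P-R)V_P-(P'-R)V_{P'}\|\le3\epsilon H .
\]
The function $V_P$ is the optimal discounted value for the kernel $R$ and the reward $r+\gamma(P-R)V_P$, and likewise for $P'$. Hence $\|V_P-V_{P'}\|\le3\epsilon HT$, and so $\|\bar V_P-\bar V_{P'}\|\le H/T$.

Let $\cN$ contain the function $\bar V_P$ of one model from each part, and let $v_P$ be the function chosen for the part of $P$. Let $J_P$ be $\bar J_P=(1-\gamma)\min V_P\in[0,1]$ rounded down to a multiple of $1/T$. We have
\[
\bar J_P+\bar V_P(s)=\max_a\{r(s,a)+\gamma P\bar V_P(s,a)\}.
\]
Replacing $\bar J_P$ by $J_P$, replacing $\gamma$ by $1$, and replacing each of the two occurrences of $\bar V_P$ by $v_P$ cost at most $H/T$ each. This proves \eqref{eq:approx}. Finally, \eqref{eq:discount} gives $J^*\le\bar J_\PP+H/T\le J_\PP+2H/T$. \qed

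\section{Proofs for \texttt{MSVI}}

\subsection{Proof of \Cref{lem:conf1}: Confidence Sets}

Given the history up to $z_t$, the variable $\PP W(z_t)-W(s_{t+1})$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma,
\[
\exp\Big(\sum_{t\le\tau}\Big[g(z_t)\big(\PP W(z_t)-W(s_{t+1})\big)-\tfrac12g(z_t)^2\Big]\Big)
\]
is a supermartingale in $\tau$. By Ville's inequality and a union bound over $(W,g)$, with probability at least $1-\delta/2$ we have $\PP\in\cC_k$ for all $k$.

Let $P\in\cC_k$ and $e=(P-\PP)W$. Choose $g\in\cG_W$ with $\|g-e/2\|\le\alpha$, and note that $-g\in\cG_W$. Adding \eqref{eq:test1} for $(P,g)$ and for $(\PP,-g)$ gives $\sum_t(ge-g^2)(z_t)\le2\kappa$. Since $ge-g^2=e^2/4-(g-e/2)^2$,
\[
\sum_{t\le(k-1)\ell}e(z_t)^2\le8\kappa+4\alpha^2K\ell=8\kappa+\ell\epsilon_1^2\le2\ell\epsilon_1^2 .
\]
This proves the lemma. \qed

\subsection{Proof of \Cref{lem:sketch}: Accuracy of the Sketches}

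Write $V=V_{k,h+1}$. Each $x_i$ lies in $\cZ_{k,h}$, and $\PP,\widehat P\in\cC_k$. Hence $|\PP V(x_i)-y_i|\le2\eta$. So $\PP$ is feasible in the definition of $G_{k,h}$, which proves the first claim.

Any feasible $P$ satisfies
\[
\sum_i\big((P-\PP)V(x_i)\big)^2\le16\eta^2\,\dd(\epsilon_0)=\epsilon_0^2 .
\]
The sequence $(x_i)$ cannot be extended within $\cZ_{k,h}$, so every $z\in\cZ_{k,h}$ is $\epsilon_0$-dependent on it. Therefore $|(P-\PP)V(z)|\le\epsilon_0$, which proves the second claim. \qed

\subsection{Proof of \Cref{lem:fixed}: Uncertainty about a Single Function}

Start with $3\ell$ empty lists, and go through the times $t$ with $\rho_t(W)>\epsilon_1$ in increasing order. For such a time, choose $P\in\cC_{k(t)}$ such that $e=(P-\PP)W$ satisfies $|e(z_t)|>\epsilon_1$.

Fewer than $\ell$ lists contain a time from the current episode. By \Cref{lem:conf1}, fewer than $2\ell$ of the other lists satisfy $\sum_{t'\in\text{list}}e(z_{t'})^2>\epsilon_1^2$. So for some list, possibly an empty one, this sum is at most $\epsilon_1^2$. Append $t$ to that list.

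The points of each list form an $\epsilon_1$-independent sequence for $\cM W$. Hence each list has length at most $\dd(\epsilon_1)$. \qed

\subsection{Completing the Proof of \Cref{thm:general}: Sizes of the Parameters}\label{app:size}

We first bound the size of the nets. Take a longest $\alpha$-independent sequence for $\cM W$, of length $j\le\dd(\alpha)$. Every point is $\alpha$-dependent on it. If $j=0$, a single function is an $\alpha$-net. Otherwise, partition $[-1,1]^j$ into cubes of side at most $\alpha/\sqrt j$. Two functions whose values on the sequence fall in the same cube differ by at most $\alpha$ everywhere. In both cases,
\[
\log|\cG_W|\le2\,\dd(\alpha)\log\big(3\,\dd(\alpha)/\alpha\big).
\]

Let $X=2DH/\varepsilon\ge2$. Then $n$ and $1/\epsilon_0$ are at most $X^{O(1)}$, and $\dd(\epsilon_0)$ and $1/\eta$ are at most $X^{O(p)}$. Condition \eqref{eq:K} reads
\[
2^L\ge6n\epsilon_0^{-1}(2D/\eta)^p(L+1)^{p+1}.
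\]
Since $(L+1)^{p+1}\le2^{L/2+O(p^2)}$, the least solution has $K\le X^{O(p^2)}$. It follows that $1/\epsilon_1$ and $1/\alpha$ are at most $X^{O(p^2)}$, and that $\dd(\alpha)\le X^{O(p^3)}$. Together with \eqref{eq:sizeF}, this gives $\kappa\le X^{O(p^3)}\log(2SA/\delta)$. None of these quantities depends on $T$.

For $C$ large enough, the condition in \Cref{thm:general} thus implies $T\ge K(8\kappa/\epsilon_1^2+n/\varepsilon)$. Hence $\ell\ge T/K-n\ge8\kappa/\epsilon_1^2$ and $Kn\le\varepsilon T$. \qed

\section{Proofs for \texttt{OEB}}

We use the elliptical potential argument \citep{abbasi11} in the following form.

\begin{lemma}\label{lem:spanner}
Let $x_1,x_2,\dots$ be at most $T$ vectors of norm at most $T$ in a normed space of dimension at most $m$. For all but at most $M$ indices $k$, there are coefficients $(c_i)_{i<k}$ with
\[
\sum_{i<k}c_i^2\le1\qquad\text{and}\qquad\Big\|x_k-\sum_{i<k}c_ix_i\Big\|\le1 .
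\]
\end{lemma}
\begin{proof}
We may enlarge the space so that its dimension is $m$. By John's theorem, there are coordinates in which $\|x\|\le\|x\|_2\le\sqrt m\,\|x\|$. Put $\Lambda_k=I+\sum_{i<k}x_ix_i^\top$, $y=\Lambda_k^{-1}x_k$ and $c_i=x_i^\top y$. Then
\[
x_k-\sum_{i<k}c_ix_i=y,\qquad \|y\|_2^2+\sum_{i<k}c_i^2=x_k^\top\Lambda_k^{-1}x_k .
\]
If the last quantity exceeds $1$, then $\det\Lambda_{k+1}>2\det\Lambda_k$. All the determinants lie in $[1,(1+T^3)^m]$, so this happens at most $M$ times.
\end{proof}

\subsection{Proof of \Cref{lem:conf2}: Confidence Sets}

Fix $V\in\cU$ and an associated weight sequence. Put $X_t=w_t(V(s_{t+1})-V(s_t))$, so that $|X_t|\le2H$. Let $\mathbb{E}_t$ denote expectation given the history up to $z_t$. Then $X_t-\mathbb{E}_tX_t=w_t(V(s_{t+1})-\PP V(z_t))$.

We use the inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ \citep{cesa07}. For $|\lambda|\le1/(4H)$ it gives $\mathbb{E}_te^{\lambda X_t-\lambda^2X_t^2}\le e^{\lambda\mathbb{E}_tX_t}$. By Ville's inequality, with probability at least $1-e^{-\kappa}$,
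\[
\lambda\sum_{t<\tau}(X_t-\mathbb{E}_tX_t)\le\lambda^2\sum_{t<\tau}X_t^2+\kappa\qquad\text{for all }\tau .
\]
Take a union bound over $V$, the weights, and $\lambda=\pm2^{-j}/(4H)$ for integers $0\le j\le\log_2T$. The logarithm of the number of choices is $O(K\log T)$. So for $C_0$ large enough, the failure probability is at most $\delta$.

Given $Q=\sum_{t<\tau}X_t^2\le4H^2T$, choose the largest $|\lambda|$ in the grid with $\lambda^2Q\le\kappa$. Such a value exists, since the grid contains one that is at most $1/(2HT)$. Then $|\lambda|Q\le\sqrt{\kappa Q}$ and $\kappa/|\lambda|\le\max\{2\sqrt{\kappa Q},4\kappa H\}$. Thus $\PP$ satisfies \eqref{eq:test2}.

For the second claim, let $e=(P-\PP)V$, and choose $g$ in the net of kind (a) with $\|g-e\|\le H/T$. Then $|e|\le e\,\sgn g+2H/T$ pointwise. Applying \eqref{eq:test2} to both $P$ and $\PP$ gives
\[
\sum_{t<\tau}|e(z_t)|\le6\sqrt{\kappa Q_{[1,\tau)}(V)}+8\kappa H+2H\le\omega_\tau(V).
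\]
This proves the lemma. \qed

\subsection{Proof of \Cref{lem:variation}: Variation along the Trajectory}

Let $Y=H-V$, which takes values in $[0,2H]$, and let $w_t=Y(s_t)/(2H)\in[0,1]$. We have the identity
\[
\big(V(s_{t+1})-V(s_t)\big)^2=Y(s_{t+1})^2-Y(s_t)^2+4Hw_t\big(V(s_{t+1})-V(s_t)\big).
\]
Sum it over $I$, and apply \eqref{eq:test2} to $\PP$ with weights of kind (c). This gives
\[
Q_I(V)\le4H^2+4H\sum_{t\in I}\big(\PP V(z_t)-V(s_t)\big)_++12H\sqrt{\kappa Q_I(V)}+16\kappa H^2 .
\]
The first claim follows because $12H\sqrt{\kappa Q}\le Q/2+72\kappa H^2$. For the second claim, \eqref{eq:approx} gives
\begin{equation}\label{eq:super}
Pv_P(z_t)-v_P(s_t)\le J_P-r_t+\zeta\qquad\text{for all }P\in\cM,\ t\in[T].
\end{equation}
For $P=\PP$, the right-hand side is at most $1+\zeta$, and $\zeta|I|\le4H$. \qed

\subsection{Proof of \Cref{lem:coarse}: Accuracy on All Test Functions}

For each $k$, choose $U_k\in\cU$ attaining
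\[
\varrho_k=\max_{V\in\cU}\ \frac{1}{\omega_{t_{k+1}}(V)}\sum_{t\in E_k}|\Delta_kV(z_t)| .
\]
Define a linear functional on $\R^\cZ$, of norm at most $T$, by
\[
\nu_k(f)=\sum_{t\in E_k}\sgn\big(\Delta_kU_k(z_t)\big)f(z_t).
\]

\paragraph{Step 1: removing the subspace $\cL$.}
Apply \Cref{lem:spanner} to the restrictions of the $\nu_k$ to $\cL$. Call $k$ \emph{regular} if it is not an exception. For regular $k$, there are coefficients with $|c_i|\le1$ such that $\nu_k-\sum_{i<k}c_i\nu_i$ has norm at most $1$ on $\cL$. By the Hahn--Banach theorem, there is a functional $\pi_k$ on $\R^\cZ$ of norm at most $1$ such that
\[
\nu_k'=\nu_k-\sum_{i<k}c_i\nu_i-\pi_k
\]
vanishes on $\cL$. The episodes are disjoint, so $\|\nu_k'\|\le T+1$.

\paragraph{Step 2: counting in $\cD/\cK$.}
For regular $k$, define a linear functional on $\cD$ by
\[
F_k(\Delta)=\nu_k'(\Delta U_k)\big/\omega_{t_{k+1}}(U_k).
\]
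By \Cref{thm:structure} it vanishes on $\cK$, so the $F_k$ lie in a space of dimension at most $m$. Since $\|U_k\|\le H$ and $\omega_\tau(\cdot)\ge10H$, we have $\|F_k\|\le T$.

Let $j<k$ be regular. Then $P_k\in\cC_{t_k}\subseteq\cC_{t_{j+1}}$, so \Cref{lem:conf2} gives
\[
|F_j(\Delta_k)|\le\frac{\sum_{t<t_{j+1}}|\Delta_kU_j(z_t)|+2H}{\omega_{t_{j+1}}(U_j)}\le2,\qquad
F_k(\Delta_k)\ge\varrho_k-\frac{\omega_{t_k}(U_k)+2H}{\omega_{t_{k+1}}(U_k)}\ge\varrho_k-2 .
\]
Apply \Cref{lem:spanner} to the $F_k$ with regular $k$. With at most $M$ further exceptions, there are coefficients with $\sum_jc_j^2\le1$ such that
\[
F_k(\Delta_k)\le\sum_{j<k\text{ regular}}c_jF_j(\Delta_k)+\|\Delta_k\|\le2\sqrt K+2 .
\]
So $\varrho_k\le2\sqrt K+4$ for all but at most $2M$ indices. For these $k$ and every $V\in\cU$, we add the contribution of the times $t<t_k$ from \Cref{lem:conf2} and obtain
\[
\sum_{t<t_{k+1}}|\Delta_kV(z_t)|\le(2\sqrt K+5)\,\omega_{t_{k+1}}(V).
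\]
Since $K\le\kappa$, this implies \eqref{eq:coarse}. \qed

\subsection{Proof of \Cref{lem:close}: Variation of the Bias Error}

Let $I=[1,t_{k+1})$. For $t\in I$, put
\[
b_t=J_k-r_t+\zeta+v^\circ(s_t)-\PP v^\circ(z_t).
\]
By \eqref{eq:super} for $\PP$, we have $b_t\ge J_k-J_\PP\ge0$. By \eqref{eq:super} for $P_k$,
\begin{equation}\label{eq:drift}
\big(\PP u_k(z_t)-u_k(s_t)\big)_+\le b_t+|\Delta_kv^\circ(z_t)|+|\Delta_ku_k(z_t)| .
\end{equation}

We sum the first two terms on the right over $I$. Since $J_k\le J_i$ for $i\le k$, the sum $\sum_{t\in I}(J_k-r_t)$ is at most the total deficit of the first $k$ episodes, which is at most $K(B+1)$. By telescoping, \eqref{eq:test2} with $w_t=1$, and \Cref{lem:variation},
\[
\sum_{t\in I}\big(v^\circ(s_t)-\PP v^\circ(z_t)\big)\le H+3\sqrt{\kappa Q_I(v^\circ)}+4\kappa H\lesssim\sqrt{\kappa HT}+\kappa H .
\]
Hence $\sum_{t\in I}b_t\lesssim\kappa B$. By \eqref{eq:coarse} and \Cref{lem:variation},
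\[
\sum_{t\in I}|\Delta_kv^\circ(z_t)|\lesssim\kappa\sqrt{HT}+\kappa^{3/2}H\lesssim\kappa B .
\]

Now apply \Cref{lem:variation} to $u_k$, and bound the last term of \eqref{eq:drift} by \eqref{eq:coarse}. We obtain
\[
Q_I(u_k)\lesssim\kappa HB+\kappa H\sqrt{Q_I(u_k)} .
\]
Solving this inequality gives $Q_I(u_k)\lesssim\kappa HB+\kappa^2H^2\lesssim\kappa HB$. \qed

\subsection{Proof of \Cref{lem:sharp}: Accuracy on the Reference Function}

Apply \Cref{lem:spanner} to the functionals $f\mapsto\sum_{t\in E_k}f(z_t)$ on $\cD v^\circ$, a space of dimension at most $m$. Since $\|\Delta_kv^\circ\|\le H$, for all but at most $M$ indices $k$ there are coefficients with $\sum_ic_i^2\le1$ such that
\[
\sum_{t\in E_k}\Delta_kv^\circ(z_t)\le\sum_{i<k}c_i\sum_{t\in E_i}\Delta_kv^\circ(z_t)+H .
\]
Round each $c_i$ toward zero to a multiple of $1/T$. This changes the right-hand side by at most $H$ and preserves $\sum_ic_i^2\le1$.

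The sequence that equals the rounded $c_i$ on $E_i$ for $i<k$, and equals $0$ afterwards, is of kind (b). Both $P_k$ and $\PP$ pass the test \eqref{eq:test2} with these weights at time $t_k$. Therefore
\[
\sum_{t\in E_k}\Delta_kv^\circ(z_t)\le6\sqrt{\kappa\sum_{i<k}c_i^2\,Q_{E_i}(v^\circ)}+8\kappa H+2H .
\]
Each episode has length at most $\ell$, so \Cref{lem:variation} gives $Q_{E_i}(v^\circ)\lesssim H\ell+\kappa H^2$. The right-hand side is thus $\lesssim\sqrt{\kappa H\ell}+\kappa H$. \qed

\end{document}
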